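\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{counterexample}{Counterexample}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\stay}{\mathrm{stay}}
\newcommand{\move}{\mathrm{move}}

\title{Simplifying and Correcting the Convergence Theory\\of History-Dependent Off-Policy Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Multistep off-policy methods weight each temporal-difference error by a coefficient that may depend on the whole trajectory.
Daley and Amato (2021) stated that the resulting operator is a $\gamma$-contraction whenever the coefficients are bounded by the product of the Importance Sampling (IS) ratios.
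That statement cannot be proved at full strength because it is false, as their later work with White and Machado shows.
We give a shorter proof of the corrected theorem, in which each coefficient is bounded by its predecessor times the current ratio.
The proof consists of a matrix inequality and a one-line comparison.
Under the original hypothesis, we show that the best possible constant is $\gamma/(1-\gamma)$.
We also show that the companion theorem for control is false even in its revised 2023 form: Retrace with exactly greedy targets can cycle in a two-state problem.
Our comparison yields a sharp replacement.
Traces with decay parameter $\lambda$ are guaranteed to converge from every initialization, under greedy-in-the-limit targets, if and only if $\gamma(1+\lambda)<1$.
\end{abstract}

\section{Introduction}

An off-policy learner estimates the value of one policy from experience generated by another.
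Multistep methods do so by summing temporal-difference (TD) errors along a trajectory, with weights that compensate for the mismatch between the policies.
Products of Importance Sampling (IS) ratios compensate exactly but can have very large variance.
Algorithms such as Tree Backup \cite{precup} and Retrace \cite{munos} therefore use smaller weights, which raises the question of which reductions preserve convergence.

Daley and Amato \cite{da} proposed that every reduction does.
Their main theorem states that any nonnegative, history-dependent weights bounded by the IS product give a $\gamma$-contraction for policy evaluation.
Their second theorem asserts convergence for control from any initialization, provided the target policies are greedy in the limit.
Daley, White, Amato, and Machado \cite{dwam} later found counterexamples to the contraction claim, and restated both theorems under a stronger, stepwise bound on the weights.
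Daley, Machado, and White \cite{dmw} studied the failure further.

The corrected evaluation theorem is equivalent to the contraction theorem of Munos et al.\ \cite[Theorem~1]{munos}, which already allows history-dependent traces.
The proofs in \cite{munos,dwam} are the simplest we know of.
They expand the new error as a series in the old error, check that the coefficients are nonnegative, and compute their sum.
A different route represents multistep operators through randomized stopping times \cite{nunen,yu}.

We prove the corrected theorem by comparing the update with a single Bellman backup, so that no error expansion, coefficient sum, or stopping time is needed.
Comparisons of this kind are classical in the theory of monotone iterations \cite{ortega}; our contribution is their application to this operator.
Since the original statement is false, we also determine what its hypothesis does guarantee.
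Finally, we refute the control theorems of both \cite{da} and \cite{dwam}, and use the same comparison to prove a replacement.
We know of no earlier refutation of the control theorem in \cite{dwam}.

\section{Preliminaries}

Fix a Markov Decision Process (MDP) with finitely many states and actions, transition function $P$, reward function $R$, and discount factor $\gamma\in[0,1)$.
(The convergence arguments in \cite{da} also require $\gamma<1$.)
Q-functions are vectors indexed by state-action pairs.
We write $e$ for the all-ones vector, $X^+$ for the positive part of $X$, and $\norm{\cdot}$ for the maximum norm.
Vectors and matrices are compared entry by entry.

A policy $\pi$ determines the stochastic matrix $P_\pi$ with entries $P(s'|s,a)\pi(a'|s')$.
The Bellman operators
\[
T_\pi Q \coloneqq R+\gamma P_\pi Q
\qquad\text{and}\qquad
TQ \coloneqq \max_\pi T_\pi Q
\]
have unique fixed points $Q^\pi$ and $Q^*$.
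Both are monotone, and adding $ce$ to the argument adds $\gamma ce$ to the result.

\subsection{Multistep Off-Policy Operators}

Let $\F_t=((s_0,a_0),\dots,(s_t,a_t))$ be a history that starts at $(s,a)$ and then follows a behavior policy $\mu$.
Put $\rho_t\coloneqq\pi(a_t|s_t)/\mu(a_t|s_t)$.
Given weights $\beta_t=\beta(\F_t)\ge0$ with $\beta_0=1$, the operator of \cite{da} is
\begin{equation}\label{eq:def}
(\M Q)(s,a)\coloneqq Q(s,a)+\E_\mu\Big[\sum_{t\ge0}\gamma^t\beta_t\delta^\pi_t\Big],
\end{equation}
where $\delta^\pi_t\coloneqq R(s_t,a_t)+\gamma\sum_{a'}\pi(a'|s_{t+1})Q(s_{t+1},a')-Q(s_t,a_t)$.
We distinguish two hypotheses, each imposed for $t\ge1$ on histories of positive probability:
\begin{align}
\beta_t&\le\rho_1\cdots\rho_t &&\text{(the product bound of \cite{da})},\tag{P}\label{eq:P}\\
\beta_t&\le\beta_{t-1}\rho_t &&\text{(the stepwise bound of \cite{dwam})}.\tag{S}\label{eq:S}
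\end{align}
By induction, \eqref{eq:S} implies \eqref{eq:P}.
Condition \eqref{eq:S} says exactly that $\beta_t=c_1\cdots c_t$ for history-dependent traces $c_t\in[0,\rho_t]$, which is the formulation in \cite{munos}.

\subsection{Example Algorithms}\label{sec:examples}

Let $\lambda\in[0,1]$. The first three algorithms below satisfy $\beta_t\le\lambda\beta_{t-1}\rho_t$, and hence both \eqref{eq:S} and $\E_\mu[\beta_t]\le\lambda^t$.
The last satisfies \eqref{eq:P} but may violate \eqref{eq:S}.

\medskip\noindent
\textbf{Tree Backup \cite{precup}:} $\beta_t=\lambda\beta_{t-1}\pi(a_t|s_t)$.

\smallskip\noindent
\textbf{Retrace \cite{munos}:} $\beta_t=\lambda\beta_{t-1}\min(1,\rho_t)$.

\smallskip\noindent
\textbf{Non-Markov Retrace \cite{munos}:} $\beta_t=\lambda\min(1,\beta_{t-1}\rho_t)$.

\smallskip\noindent
\textbf{Truncated IS \cite{ionides}:} $\beta_t=\min(d_t,\rho_1\cdots\rho_t)$ for thresholds $d_t\ge0$.

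\section{Analysis}

Define nonnegative matrices $K_t$ by $(K_tX)(s,a)\coloneqq\E_\mu[\beta_tX(s_t,a_t)]$, as in \cite{dwam}, so that $K_0=I$.
For any $X\ge0$, the definition of $\rho_{t+1}$ gives
\begin{equation}\label{eq:is}
\E_\mu[\rho_{t+1}X(s_{t+1},a_{t+1})\mid\F_t]\le(P_\pi X)(s_t,a_t),
\end{equation}
with equality if $\mu$ has full support.
Under \eqref{eq:P}, iterating this gives $K_t\le P_\pi^t$, so the series in \eqref{eq:def} is absolutely integrable.
Since $\E_\mu[\delta_t^\pi\mid\F_t]=(T_\pi Q-Q)(s_t,a_t)$, we have
\begin{equation}\label{eq:op}
\M Q=Q+C(T_\pi Q-Q),\qquad C\coloneqq\sum_{t\ge0}\gamma^tK_t .
\end{equation}

\subsection{Policy Evaluation}

We need one fact about the weights. Its short proof is in Appendix~\ref{app:sandwich}.

\begin{lemma}\label{lem:sandwich}
Under \eqref{eq:S}, we have $C(I-\gamma P_\pi)\le I\le C$.
\end{lemma}

\begin{theorem}\label{thm:eval}
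Under \eqref{eq:S}, every Q-function satisfies
\[
\norm{\M Q-Q^\pi}\le\gamma\norm{Q-Q^\pi}.
\]
Thus $\M$ is a $\gamma$-contraction, $Q^\pi$ is its only fixed point, and $\M^kQ\to Q^\pi$ for every $Q$.
\end{theorem}

\begin{proof}
For any vector $V$ with $V\ge Q$ and $V\ge T_\pi V$, equation \eqref{eq:op} and Lemma~\ref{lem:sandwich} give
\begin{equation}\label{eq:compare}
\M Q=Q+C(I-\gamma P_\pi)(V-Q)-C(V-T_\pi V)\le Q+(V-Q)-(V-T_\pi V)=T_\pi V.
\end{equation}
Take $V=Q^\pi+me$ with $m=\norm{Q-Q^\pi}$, for which $T_\pi V=Q^\pi+\gamma me$.
Then $\M Q-Q^\pi\le\gamma me$.
Negating $R$ and $Q$, with $C$ unchanged, gives $Q^\pi-\M Q\le\gamma me$.
This proves the bound, and the remaining claims follow because $\M$ is affine.
\end{proof}

The hypothesis \eqref{eq:S} cannot be replaced by \eqref{eq:P}.
The next example is a variant of those in \cite{dwam,dmw}, chosen to attain the worst case.

\begin{counterexample}\label{ex:eval}
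Take two states and zero rewards, and let every action switch the state.
Let $\pi$ be arbitrary and let $\mu$ have full support.
Set $\beta_t=\rho_1\cdots\rho_t$ for even $t$ and $\beta_t=0$ for odd $t$.
Then \eqref{eq:P} holds, $Q^\pi=0$, and $C=\sum_{j\ge0}(\gamma P_\pi)^{2j}$.
If $Q$ equals $1$ in one state and $-1$ in the other, then $P_\pi Q=-Q$, so
\[
\M Q=Q-\frac{1+\gamma}{1-\gamma^2}\,Q=-\frac{\gamma}{1-\gamma}\,Q .
\]
The bound in \cite[Theorem~1]{da} therefore fails for every $\gamma\in(0,1)$, and convergence fails for every $\gamma\ge\frac12$.
\end{counterexample}

The proof in \cite{da} writes $K_t$ as $P_\mu^tB_t$ with $B_t$ diagonal.
The example applies to that formulation too: when $\mu=\pi$, the matrices $B_t$ alternate between $I$ and $0$.
The step that fails is the assertion $B_{t-1}P_\pi-P_\mu B_t\ge0$, whose left side here equals $-P_\mu$ at $t=2$.
What survives under the original hypothesis is the following.

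\begin{proposition}\label{prop:product}
Under \eqref{eq:P}, we have $\norm{\M Q-Q^\pi}\le\frac{\gamma}{1-\gamma}\norm{Q-Q^\pi}$, and this constant is optimal.
Condition \eqref{eq:P} guarantees $\M^kQ\to Q^\pi$ in all MDPs if and only if $\gamma<\frac12$.
\end{proposition}

\begin{proof}
Substituting $T_\pi Q-Q=(\gamma P_\pi-I)(Q-Q^\pi)$ into \eqref{eq:op} gives
\[
\M Q-Q^\pi=\sum_{t\ge1}\gamma^t(K_{t-1}P_\pi-K_t)(Q-Q^\pi).
\]
Both $K_{t-1}P_\pi$ and $K_t$ lie between $0$ and $P_\pi^t$, so their difference has absolute row sums at most $1$.
Summing over $t$ proves the bound, and Counterexample~\ref{ex:eval} gives sharpness.
\end{proof}

\subsection{Control}

Now let $Q_{k+1}\coloneqq\M_kQ_k$, where $\M_k$ and its matrix $C_k$ are formed from a target policy $\pi_k$ and a behavior policy $\mu_k$.
Define
\[
\eta_k\coloneqq\norm{TQ_k-T_{\pi_k}Q_k},
\qquad
\omega_k\coloneqq\norm{(Q_k-TQ_k)^+}.
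\]
The targets are \emph{greedy in the limit} if $\eta_k\to0$.
For such targets, \cite[Theorem~2]{da} and \cite[Section~5.2]{dwam} claim that $Q_k\to Q^*$ and that
\begin{equation}\label{eq:claim}
\norm{Q_{k+1}-Q^*}\le\gamma\norm{Q_k-Q^*}+\frac{\eta_k}{1-\gamma},
\end{equation}
where they write $\epsilon_k\norm{Q_k}$ for $\eta_k$.
A correct bound needs one more term.

\begin{theorem}\label{thm:control}
Let $Q_0$ and $(\mu_k)$ be arbitrary, and suppose each $\M_k$ satisfies \eqref{eq:S}.
Let $\lambda\in[0,1]$ be such that $\E_{\mu_k}[\beta_t]\le\lambda^t$ for all $k$, $t$, and starting pairs; $\lambda=1$ always qualifies.
Then
\begin{equation}\label{eq:control}
\norm{Q_{k+1}-Q^*}\le\gamma\norm{Q_k-Q^*}+\frac{\eta_k+\gamma\lambda\,\omega_k}{1-\gamma\lambda}.
\end{equation}
If the targets are greedy in the limit, then $Q_k\to Q^*$ if and only if $\omega_k\to0$, and both limits hold whenever $\gamma(1+\lambda)<1$.
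\end{theorem}

\begin{proof}
Write $u_k\coloneqq\norm{(Q_k-Q^*)^+}$ and $\ell_k\coloneqq\norm{(Q^*-Q_k)^+}$.

\textbf{Part 1: Upper bound.}
The vector $V=Q^*+u_ke$ satisfies $V\ge Q_k$ and $T_{\pi_k}V\le Q^*+\gamma u_ke\le V$.
Hence \eqref{eq:compare} gives $u_{k+1}\le\gamma u_k$.

\textbf{Part 2: Lower bound.}
As in \cite{munos}, separate the first TD error from the rest:
\begin{equation}\label{eq:split}
Q_{k+1}=T_{\pi_k}Q_k+(C_k-I)(T_{\pi_k}Q_k-Q_k).
\end{equation}
Since $TQ_k\ge Q^*-\gamma\ell_ke$, the first term is at least $Q^*-(\gamma\ell_k+\eta_k)e$.
In the second, $C_k-I$ is nonnegative with row sums at most $\gamma\lambda/(1-\gamma\lambda)$, and $T_{\pi_k}Q_k-Q_k\ge-(\eta_k+\omega_k)e$.
Therefore
\begin{equation}\label{eq:lower}
\ell_{k+1}\le\gamma\ell_k+\frac{\eta_k+\gamma\lambda\,\omega_k}{1-\gamma\lambda}.
\end{equation}

\textbf{Part 3: Conclusion.}
The two bounds give \eqref{eq:control}.
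Now suppose $\eta_k\to0$, and recall that a nonnegative sequence with $x_{k+1}\le\kappa x_k+o(1)$ and $0\le\kappa<1$ tends to zero.
By \eqref{eq:control}, $\omega_k\to0$ implies $Q_k\to Q^*$.
The converse holds because $\omega_k\le u_k+\gamma\ell_k$.
Substituting this last inequality into \eqref{eq:lower} gives
\[
\ell_{k+1}\le\frac{\gamma}{1-\gamma\lambda}\,\ell_k+\frac{\eta_k+\gamma\lambda u_k}{1-\gamma\lambda}.
\]
Part~1 shows that $u_k\to0$.
If $\gamma(1+\lambda)<1$, the coefficient of $\ell_k$ is below $1$, so $\ell_k\to0$ as well.
\end{proof}

The threshold cannot be improved for any $\gamma$ and $\lambda$, even with Markov traces and exactly greedy targets.

\begin{counterexample}\label{ex:control}
Suppose $\gamma(1+\lambda)\ge1$, so that $\theta\coloneqq\gamma/(1-\gamma\lambda)\ge1$.
There are two states and two actions: \emph{stay} keeps the state and earns $-1$, while \emph{move} switches the state and earns $0$.
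Order the pairs as $(1,\stay)$, $(1,\move)$, $(2,\stay)$, $(2,\move)$, so that $Q^*=(-1,0,-1,0)$.
Run Retrace with the behavior policy that always stays, starting from
\[
Q_0=(-1,\ -\theta,\ -1-\theta,\ 0).
\]
The policy $\pi$ that stays in state $1$ and moves in state $2$ is greedy for $Q_0$, uniquely so if $\theta>1$.
It gives $T_\pi Q_0=(-1-\gamma,0,-1,-\gamma)$.

If $s_1=2$, then $\rho_1=0$ and the trace is cut at once.
If $s_1=1$, the trajectory remains at $(1,\stay)$, with $\beta_t=\lambda^t$ and $\delta^\pi_t=-\gamma$ for all $t\ge1$.
These terms contribute $-\gamma\sum_{t\ge1}(\gamma\lambda)^t=\gamma-\theta$.
By \eqref{eq:split},
\[
Q_1=T_\pi Q_0+(\gamma-\theta)(1,0,0,1)=(-1-\theta,\ 0,\ -1,\ -\theta).
\]
This is $Q_0$ with the states exchanged.
By symmetry, the next greedy update gives $Q_2=Q_0$.
Thus $\eta_k=0$ and $\norm{Q_k-Q^*}=\theta$ for all $k$, contradicting both \eqref{eq:claim} and convergence.
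\end{counterexample}

The argument for \eqref{eq:claim} in \cite{da} uses $\norm{I-C_k(I-\gamma P_{\pi^*})}\le\gamma$ for an optimal policy $\pi^*$, and \cite{dwam} follows the same plan.
This bound is unjustified because the weights in $C_k$ are controlled by $\pi_k$, not by $\pi^*$.

The cycle arises because the two states are evaluated to different depths.
Uneven updating is a known source of nonconvergence in asynchronous and optimistic policy iteration \cite{williams,bt}, and the stay/move MDP is borrowed from that literature \cite[Chapter~5]{bt}; see also \cite{oliviers}.
Here every pair is updated at every iteration, and the unevenness comes from trace cutting alone.

\section{Discussion}

We now compare the proof with earlier ones, show that the cycle is robust, and apply the results to the algorithms of Section~\ref{sec:examples}.

\subsection{Theoretical Contributions}

\textbf{A shorter contraction proof.}
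The inequality $C(I-\gamma P_\pi)\le I$ is the positivity fact that also underlies \cite{munos,dwam}.
In the terminology of \cite{ortega}, it makes $C$ a left subinverse of $I-\gamma P_\pi$.
Comparison \eqref{eq:compare} replaces the other steps of those proofs: the fixed-point check, the error-expansion lemma, and the summation of coefficients.
It also supplies the upper bound for control, which was previously derived separately.

\medskip\noindent
\textbf{No loss relative to the corrected theorem.}
The proof of Theorem~\ref{thm:eval} uses only the conclusion of Lemma~\ref{lem:sandwich}.
The linear part of $\M$ is $I-C(I-\gamma P_\pi)$, so the proof covers every monotone operator of the form \eqref{eq:op} with $C\ge I$.
Keeping the term $C(V-T_\pi V)$ in \eqref{eq:compare} also recovers the entrywise rate of \cite[Remark~1]{munos}:
\[
|\M Q-Q^\pi|\le\norm{Q-Q^\pi}\,\big(e-(1-\gamma)Ce\big).
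\]

\subsection{Practical Concerns}

\textbf{Exploration does not remove the cycle.}
Suppose $\theta>1$ in Counterexample~\ref{ex:control}.
Let $\sigma$ exchange the two states, and let $\M$ be the operator for the policy $\pi$ defined there.
By Theorem~\ref{thm:eval}, $\sigma\M$ is a contraction.
Its fixed point is $Q_0$, and $\pi$ is the unique greedy policy on a ball around $Q_0$.
By symmetry, the $k$th greedy iterate from any $Q$ in that ball is $\sigma^k(\sigma\M)^kQ$, so the cycle is attracting.
Now let $\mu$ stay with probability $p$ in both states.
For Retrace, $K_t=K_1^t$, where $K_1$ has entries $\lambda P(s'|s,a)\min(\mu(a'|s'),\pi(a'|s'))$.
The fixed point of $\sigma\M$ is therefore continuous in $p$, and a suboptimal attracting cycle persists for all $p<1$ close to $1$.

\medskip\noindent
\textbf{Both extra assumptions of Munos et al.\ matter.}
The control theorem in \cite{munos} assumes pessimistic initialization and increasingly greedy targets:
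\begin{equation}\label{eq:munos}
T_{\pi_0}Q_0\ge Q_0
\qquad\text{and}\qquad
T_{\pi_{k+1}}Q_{k+1}\ge T_{\pi_k}Q_{k+1}\quad\text{for all }k.
\end{equation}
Counterexample~\ref{ex:control} satisfies the second condition, so the first cannot simply be dropped.
Nor can the second.
In the same example with $\theta>1$, start from $-e/(1-\gamma)$ and target the policy that always moves.
The first condition holds and $C_k=I$, so the iterates approach $Q^*$.
The calculation in the example also gives $\M Q^*=(-1-\theta,0,-1,-\theta)$, which is a point of the cycle.
One sufficiently late update with target $\pi$ therefore enters the cycle's basin of attraction, and exactly greedy updates never leave it.

\subsection{Convergence for Specific Algorithms}

Tree Backup, Retrace, and Non-Markov Retrace converge for policy evaluation by Theorem~\ref{thm:eval}.
With greedy-in-the-limit targets, they converge for control from every initialization when $\gamma(1+\lambda)<1$.
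All three have the same weights in Counterexample~\ref{ex:control}, so this threshold is sharp for each.
Truncated IS converges for evaluation when $\gamma<\frac12$ by Proposition~\ref{prop:product}.
For arbitrary thresholds $d_t$ this is also sharp, since Counterexample~\ref{ex:eval} with $\mu=\pi$ is Truncated IS with $d_t$ alternating between $0$ and $1$.

For larger discount factors, the induction of \cite{munos} extends to some non-Markov weights.
Let $\F_{1:t}$ denote $\F_t$ with its first pair removed.
The following lemma is proved in Appendix~\ref{app:suffix}.

\begin{lemma}\label{lem:suffix}
Suppose that \eqref{eq:S} holds and that
\begin{equation}\label{eq:suffix}
\beta(\F_t)\le\rho_1\beta(\F_{1:t})\qquad\text{for all }t\ge1.
\end{equation}
Then $T_\pi Q\ge Q$ implies $T_\pi\M Q\ge\M Q$.
\end{lemma}

\begin{corollary}\label{cor:pess}
If each $\M_k$ satisfies \eqref{eq:S} and \eqref{eq:suffix}, and \eqref{eq:munos} holds, then
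\[
\norm{Q_{k+1}-Q^*}\le\gamma\norm{Q_k-Q^*}+\eta_k.
\]
Hence greedy-in-the-limit targets give $Q_k\to Q^*$ for every $\gamma<1$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:suffix} and \eqref{eq:munos} give $T_{\pi_k}Q_k\ge Q_k$ for all $k$ by induction.
The second term of \eqref{eq:split} is then nonnegative, so $\ell_{k+1}\le\gamma\ell_k+\eta_k$.
As before, $u_{k+1}\le\gamma u_k$.
\end{proof}

Markov traces $c(s_t,a_t)\in[0,\rho_t]$ satisfy \eqref{eq:suffix}, so this recovers the bound of \cite[Theorem~2]{munos}.
Non-Markov Retrace satisfies it whenever the target policy is deterministic.
Indeed, either $\rho_1=0$ and $\beta_t=0$ for all $t\ge1$, or $\rho_1\ge1$.
In the latter case $\beta(\F_1)\le1=\beta(\F_{1:1})$, and the recursion is monotone in the previous weight, so $\beta(\F_t)\le\beta(\F_{1:t})\le\rho_1\beta(\F_{1:t})$.
With pessimistic initialization and deterministic greedy targets, Non-Markov Retrace thus converges to $Q^*$ at rate $\gamma$.

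\section{Conclusion}

The product bound of \cite{da} does not give a $\gamma$-contraction, and guarantees convergence for policy evaluation only when $\gamma<\frac12$.
Under the stepwise bound, contraction follows from one comparison with a Bellman backup.
In control, that comparison makes overestimation vanish geometrically, but underestimation can persist once $\gamma(1+\lambda)\ge1$.

All of our results concern expected updates, and we make no claim about online algorithms with decreasing stepsizes.
We also leave open whether Non-Markov Retrace converges under \eqref{eq:munos} with stochastic, greedy-in-the-limit targets when $\gamma(1+\lambda)\ge1$.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:sandwich}}\label{app:sandwich}

\begin{proof}
We have $C\ge K_0=I$.
For $X\ge0$, \eqref{eq:S} and \eqref{eq:is} give
\[
\E_\mu[\beta_{t+1}X(s_{t+1},a_{t+1})]\le\E_\mu[\beta_t(P_\pi X)(s_t,a_t)],
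\]
that is, $K_{t+1}\le K_tP_\pi$.
Multiplying by $\gamma^{t+1}$ and summing over $t\ge0$ gives $C-I\le\gamma CP_\pi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:suffix}}\label{app:suffix}

\begin{proof}
For $X\ge0$ and $t\ge1$, apply \eqref{eq:suffix}, the Markov property at time $1$, and \eqref{eq:is}:
\[
(K_tX)(s,a)\le\E_\mu[\rho_1(K_{t-1}X)(s_1,a_1)]\le(P_\pi K_{t-1}X)(s,a).
\]
Multiplying by $\gamma^t$ and summing gives $(I-\gamma P_\pi)C\le I$.
With $b\coloneqq T_\pi Q-Q\ge0$, we have $\M Q=Q+Cb$, and so
\[
T_\pi\M Q-\M Q=b-(I-\gamma P_\pi)Cb\ge0. \qedhere
\]
\end{proof}

\end{document}
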